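\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}}
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\epf}{\hfill$\square$\bigskip}
\newcommand{\eps}{\varepsilon}
\begin{document}

\begin{center}
\textbf{CONIC CANCELLATION WITHOUT CONVEXITY:\\ OBSTRUCTIONS AND SHARP CONSTANTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} Let $K$ be a closed convex pointed cone in a normed space. We ask which sets $C$ can be cancelled from $A+C\subset B+C+K$ for all compact, possibly nonconvex, sets $B$. Sets with a least element always can. If $K$ spans a closed subspace of finite codimension and has interior points in it, no other $K$-bounded, weakly $K$-compact set can. For every other cone in a reflexive space, we construct a weakly compact set without a least element which can be cancelled, and whose addition reduces the excess from $A$ to $B+K$ by a factor of at most $2$. No smaller factor works in all reflexive spaces: in $\ell^p$, $1<p<\infty$, with the null or the natural cone, the optimal factor is $2^{1-1/p}$. For $K=\{0\}$ and bounded sets $C$ with more than one point, the factor $1$ is attainable after renorming exactly in the Banach spaces containing $\ell^1$. We apply the results to a subdifferential sum rule.}

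\section{Introduction and notation}

R\aa dstr\"om \cite{Rad} showed that a bounded summand $C$ can be removed from the inclusion $A+C\subset B+C$ when $B$ is closed and convex. Durea and Florea \cite{DF} obtained versions of this law in the presence of an ordering cone $K$, and introduced weakly $K$-compact sets for this purpose. Other extensions weaken the closedness of $B$ (see \cite{GU}) or the boundedness of $C$ (see \cite{GP} and, in the conic case, \cite{DSta}), or pass to abstract ordered structures (see \cite{MP}). These extensions keep some convexity of $B$, or else take a convex hull in the conclusion. By contrast, \cite[Proposition 2.15]{DF} uses no convexity: for a solid cone and a $K$-compact set $B$, one may cancel every weakly $K$-compact set that is small enough, the required size depending on $A$ and $B$. We study whether one fixed set $C$ can serve for all $A$ and $B$.

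Sets with a least element serve trivially, and Section 2 decides whether there are others. Theorem \ref{th_rigid} shows, in any normed space, that there are none among the $K$-bounded, weakly $K$-compact sets when $K$ is solid or, more generally, almost solid in the sense defined below. Theorem \ref{th_dich} shows that in a reflexive space every other cone admits a nontrivial weakly compact example. As in \cite{DF}, we scalarize by the Gerstewitz functional. The main new tool is a transfinite induction, needed because weak $K$-compactness controls a set only from below and no separability is assumed.

Section 3 concerns the identity $e(A+C,B+C+K)=e(A,B+K)$ for the excess, proved in \cite[Proposition 3.2]{DF} for weakly $K$-compact $C$ and convex $\operatorname{cl}B+K$. For every cone and every $K$-bounded, weakly $K$-compact set $C$ without a least element, we show that it fails for some finite $A$ and $B$. We compute the smallest possible loss in $\ell^p$, $1<p<\infty$, for the null and the natural cone. For $K=\{0\}$ and merely bounded $C$, the identity leads to a characterization of the Banach spaces containing $\ell^1$. This last part uses a theorem of Godefroy \cite{God} and an argument of Rosenthal \cite{Ros}, and it is related to \cite{GK} and \cite{HL} (see Remark \ref{rk_ball}). We close with the sum rule of \cite[Proposition 3.10]{DF} for maps with nonconvex values.

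\bigskip

Throughout, $X\neq\{0\}$ is a real normed space with dual $X^*$, and $B_X$, $D_X$, $S_X$ are its open unit ball, closed unit ball and unit sphere. The sets $A,B,C$ are always nonempty. The cone $K\subset X$ is closed, convex and pointed, possibly $\{0\}$, and $K^+$ is its positive dual cone. It is \emph{solid} if $\operatorname{int}K\neq\emptyset$. We call it \emph{almost solid} if $Y=K-K$ is a closed subspace of finite codimension and $K$ has interior points relative to $Y$. In finite dimensions every $K$ is almost solid. In $\ell^p$, $1\le p<\infty$, neither $\{0\}$ nor $\ell^p_+$ is.

We write $e(A,B)=\sup_{a\in A}d(a,B)$ and $h(A,B)=\max\{e(A,B),e(B,A)\}$, and we put
\[
\delta(x)=d(x,-K).
\]
The function $\delta$ is sublinear, vanishes exactly on $-K$, and satisfies $\delta\le\|\cdot\|$ and $\delta(x+k)\ge\delta(x)$ for $k\in K$. Moreover, $f\le\delta$ for all $f\in K^+\cap D_{X^*}$, and
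\begin{equation}\label{eq_exc}
d(a,B+K)=\inf_{b\in B}\delta(b-a),\qquad
e(C,B+C+K)=\sup_{c\in C}\ \inf_{b\in B,\,c'\in C}\delta(b+c'-c).
\end{equation}

\section{Cancellation laws for nonconvex sets}

A set is \emph{$K$-bounded} if it lies in $M+K$ for some bounded $M$. It is \emph{$K$-compact} if each of its covers by sets $U+K$, with $U$ open, has a finite subcover (see \cite{Luc}). Taking $U$ weakly open gives \emph{weak $K$-compactness} (see \cite{DF}). Compact sets are $K$-compact, and weakly compact sets are $K$-bounded and weakly $K$-compact. Our starting point is \cite[Proposition 2.15]{DF}.

\begin{pr}\label{pr_DF}
Let $k_0\in\operatorname{int}K$, let $B$ be $K$-compact and let $A\not\subset B+K$. There is $\rho>0$ such that $A+C\not\subset B+C+K$ for every weakly $K$-compact set $C\subset(\rho k_0-K)\cap(-\rho k_0+K)$.
\end{pr}

We now fix $C$ and let $A$ and $B$ vary.

\begin{df}
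The set $C$ is cancellable from $B$ if, for every $A$, the inclusion $A+C\subset B+C+K$ implies $A\subset B+K$. The cancellation constant of $C$ is
\[
\theta_K(C)=\inf\left\{\frac{e(C,B+C+K)}{d(0,B+K)}\ \Big|\ B\text{ finite},\ 0\notin B+K\right\}\in[0,1].
\]
\end{df}

A \emph{least element} of $C$ is a point $c\in C$ with $C\subset c+K$. If there is one, then $C+K=c+K$, so $C$ is cancellable from every set and $\theta_K(C)=1$.

\begin{lm}\label{lm_theta}
Suppose that $\theta_K(C)>0$. Then, for every $A$ and every $K$-compact $B$,
\[
\theta_K(C)\,e(A,B+K)\le e(A+C,B+C+K)\le e(A,B+K),
\]
and $C$ is cancellable from $B$.
\end{lm}

\pf The second inequality is immediate. For the first, it suffices to treat a singleton $A$, and after a translation we may take $A=\{0\}$ and $d(0,B+K)>0$. Given $\eps>0$, there is a finite $F\subset B$ with $B\subset F+\eps B_X+K$. Hence
\[
e(C,B+C+K)\ge e(C,F+C+K)-\eps\ge\theta_K(C)\,d(0,B+K)-\eps,
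\]
and we let $\eps\to0$.

If $a\notin B+K$, the open sets $\{x\mid\delta(x-a)>1/n\}$ are unchanged by adding $K$ and cover $B$. One of them contains $B$, so $d(a,B+K)>0$. The first inequality then gives $a+C\not\subset B+C+K$.\epf

The negative results of this paper come from one argument, which we present for a general scalarization. Let $\psi:X\to\mathbb R$ be continuous and sublinear, with $\{x\mid\psi(x)\le0\}=-K$. The set
\[
S=\{f\in X^*\mid f\le\psi\}
\]
is convex, weak$^*$ compact and contained in $K^+$. By the Hahn--Banach theorem, $\psi(x)=\max_{f\in S}f(x)$ for all $x$. We give $S$ the weak$^*$ topology and consider the following property of $C$.

\begin{itemize}
\item[$(P_\psi)$] For every finite $F\subset X$ and every $\eps>0$ there is $c\in C$ such that
\[
\psi(b+c'-c)\ge\psi(b)-\eps,\quad\forall b\in F,\ \forall c'\in C.
\]
\end{itemize}

A \emph{test} is a triple $(U,c',\eps)$, where $U$ is a nonempty open subset of $S$, $c'\in C$ and $\eps>0$. An element $c\in C$ \emph{passes} this test if $f(c-c')<\eps$ for some $f\in U$.

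\begin{lm}\label{lm_tests}
If $C$ is $K$-bounded and satisfies $(P_\psi)$, then every finite family of tests is passed by a common element of $C$.
\end{lm}

\pf Let $(U_i,c_i,\eps_i)$, $1\le i\le m$, be the tests, and pick $g_i\in U_i$. There are a finite dimensional subspace $E\ne\{0\}$ of $X$ and $\eta\in(0,\min_i\eps_i)$ such that, for all $i$,
\begin{equation}\label{eq_nbd}
f\in S,\quad\|(f-g_i)|_E\|\le3\eta\quad\Longrightarrow\quad f\in U_i.
\end{equation}
Take $\ell>0$ with $\psi\le\ell\|\cdot\|$, so that $S\subset\ell D_{X^*}$. Since $C$ is $K$-bounded and $\psi\le0$ on $-K$, the number
\[
R=\sup\{\psi(c_i-c)\mid 1\le i\le m,\ c\in C\}\ge0
\]
is finite. Put $s=(R+\eta)/\eta$ and let $N$ be a finite $(\eta/\ell)$-net of $S_E$. Let $c$ be given by $(P_\psi)$ for the set $sN$ and the number $\eta$.

Fix $i$ and put $S_i=\{f\in S\mid f(c-c_i)\le\eta\}$. For $y\in N$, choose $f\in S$ with
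\[
sf(y)+f(c_i-c)=\psi(sy+c_i-c)\ge s\psi(y)-\eta.
\]
Because $f(y)\le\psi(y)$, we have $f\in S_i$. Because $f(c_i-c)\le R$, we also have $f(y)\ge\psi(y)-\eta\ge g_i(y)-\eta$. As $\|f-g_i\|\le2\ell$, it follows that
\[
\max_{f\in S_i}(f-g_i)(y)\ge-3\eta,\quad\forall y\in S_E.
\]
Thus the compact convex set $\{(f-g_i)|_E\mid f\in S_i\}+3\eta D_{E^*}$ has a nonnegative support function, and so it contains $0$. By (\ref{eq_nbd}), $S_i$ meets $U_i$. Hence $c$ passes the $i$-th test.\epf

The elements passing a given test need not form a closed set, since the functional $f$ varies with the element. So compactness cannot be applied to the tests directly. In the next proof we first select one functional for each test.

\begin{pr}\label{pr_least}
If $C$ is $K$-bounded, weakly $K$-compact and satisfies $(P_\psi)$, then $C$ has a least element.
\end{pr}

\pf We show, by induction on the cardinal $\lambda$, that every family of $\lambda$ tests is passed by a common element of $C$. Lemma \ref{lm_tests} covers finite $\lambda$. Let $\lambda$ be infinite and assume the claim for all smaller cardinals. Identify $\lambda$ with its initial ordinal and consider tests $(U_\xi,c_\xi,\eps_\xi)$, $\xi<\lambda$. Since $S$ is compact and Hausdorff, there are nonempty open sets $V_\xi\subset S$ with $\operatorname{cl}V_\xi\subset U_\xi$.

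We construct points $x_\alpha\in C$, $\alpha<\lambda$, such that the open set
\[
V(\xi,\sigma)=\{f\in V_\xi\mid f(x_\beta-c_\xi)<\eps_\xi/2,\ \forall\beta\in\sigma\}
\]
is nonempty for every $\xi<\lambda$ and every finite $\sigma\subset[\xi,\lambda)$. Note that $V(\xi,\emptyset)=V_\xi$. Suppose that the points $x_\beta$, $\beta<\alpha$, have been chosen and that the requirement holds whenever $\sigma\subset[\xi,\alpha)$. Then the triples
\[
\bigl(V(\xi,\sigma),\,c_\xi,\,\eps_\xi/2\bigr),\qquad\xi\le\alpha,\quad\sigma\subset[\xi,\alpha)\text{ finite},
\]
are tests. There are finitely many of them if $\alpha$ is finite, and at most $|\alpha|$ otherwise, hence fewer than $\lambda$. The induction hypothesis gives $x_\alpha\in C$ passing all of them, which means that all the sets $V(\xi,\sigma\cup\{\alpha\})$ are nonempty. The requirement persists at limit stages because the sets $\sigma$ are finite. This completes the construction.

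For fixed $\xi$, the sets $V(\xi,\sigma)$ have the finite intersection property, so their closures have a common point $f_\xi$. Then $f_\xi\in U_\xi$ and
\begin{equation}\label{eq_tail}
f_\xi(x_\beta-c_\xi)\le\eps_\xi/2,\quad\forall\beta\in[\xi,\lambda).
\end{equation}
The half-spaces $W_\xi=\{x\in X\mid f_\xi(x-c_\xi)>\eps_\xi/2\}$ are weakly open, and $W_\xi+K=W_\xi$ since $f_\xi\in K^+$. Finitely many of them never cover $C$: by (\ref{eq_tail}) they all miss $x_\beta$, where $\beta$ is the largest of their indices. By weak $K$-compactness, some $c\in C$ lies in no $W_\xi$. This $c$ passes all the given tests, and the induction is complete.

Now let $c\in C$ pass every test, and let $c'\in C$. If $\psi(c-c')=2\eps>0$, then $U=\{f\in S\mid f(c-c')>\eps\}$ is nonempty and open, and $c$ fails the test $(U,c',\eps)$. Therefore $\psi(c-c')\le0$, that is, $c'\in c+K$.\epf

For $k_0\in\operatorname{int}K$, the Gerstewitz functional is $\varphi(x)=\inf\{t\in\mathbb R\mid x\in tk_0-K\}$. By \cite[Theorem 2.3.1]{GRTZ}, it is finite, continuous and sublinear, $\{x\mid\varphi(x)\le0\}=-K$, and $\varphi(x+tk_0)=\varphi(x)+t$ for all real $t$.

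\begin{thm}\label{th_rigid}
Suppose that $K$ is almost solid and that $C$ is $K$-bounded, weakly $K$-compact and has no least element. Then there is a compact set $B$ such that
\[
C\subset B+C+K\quad\text{and}\quad0\notin B+K.
\]
In particular, $\theta_K(C)=0$. If $K$ is solid, $B$ can be taken finite.
\end{thm}

\pf First let $K$ be solid, and assume that no such finite $B$ exists. Given a nonempty finite $F\subset X$ and $\eps>0$, put
\[
B=\{b-(\varphi(b)-\eps)k_0\mid b\in F\}.
\]
Then $\varphi=\eps$ on $B$, so $0\notin B+K$. By assumption, some $c\in C$ is outside $B+C+K$. This means that $\varphi(b+c'-c)>\varphi(b)-\eps$ for all $b\in F$ and $c'\in C$. So $C$ satisfies $(P_\varphi)$, and Proposition \ref{pr_least} gives a contradiction.

In general, write $X=Y\oplus L$, where $Y=K-K$ and $\dim L<\infty$. Let $q$ be the projection onto $L$ along $Y$. It is continuous, because $Y$ is closed.

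Suppose that $q(C)$ is a singleton. After a translation, $C\subset Y$, and $Y\ne\{0\}$ because $C$ is not a singleton. Applying $I-q$ shows that $C$ is $K$-bounded in $Y$. It is also weakly $K$-compact in $Y$: if $U$ is weakly open in $Y$, then $U+L$ is weakly open in $X$ and $(U+L+K)\cap Y=U+K$. The solid case, applied in $Y$, provides $B$.

Otherwise, take $c_1,c_2\in C$ with $\|q(c_1-c_2)\|=2r>0$. The set $q(C)$ is bounded. The set $(I-q)(C-\{c_1,c_2\})$ is $K$-bounded in $Y$, where $K$ has interior points, so it lies in $y_0+K$ for some $y_0\in Y$. Put
\[
B=y_0+\{u\in L\mid r\le\|u\|\le\operatorname{diam}q(C)\}.
\]
This set is compact, and $0\notin B+K$ because $0\notin q(B+K)$. For every $c\in C$ there is $i\in\{1,2\}$ with $\|q(c-c_i)\|\ge r$, and then $c-c_i\in B+K$.

Finally, $\theta_K(C)=0$ by Lemma \ref{lm_theta}.\epf

\begin{rmk}
Every set $C$ allowed in Proposition \ref{pr_DF} is $K$-bounded. So, unless it has a least element, it fails to be cancellable from some finite set.

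The number of points needed has no universal bound. In $\mathbb R^n$, $n\ge2$, with $K=\mathbb R^n_+$, let $C$ be the set of the unit vectors $e_1,\dots,e_n$. Suppose that $0\notin B+K$ and that $B$ has fewer than $n$ points. Select a positive coordinate of each $b\in B$. If the index $i$ was not selected, then $e_i\notin B+C+K$.

For cones that are only almost solid, finite sets may not suffice. For instance, a circle in the plane is not covered by finitely many of its translates by nonzero vectors.
\end{rmk}

The next two examples show that neither weak $K$-compactness nor $K$-boundedness can be omitted from Theorem \ref{th_rigid}, even for solid cones.

\begin{examp}
Let $X$ be the space of continuous functions on $[0,1]$, with the supremum norm and the cone of nonnegative functions, so that $\delta(x)=\|x^+\|_\infty$. The set
\[
C=\Bigl\{c\in X\ \Big|\ 0\le c\le1,\ \int_0^1c=\tfrac12\Bigr\}
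\]
is closed, bounded and convex, and no two of its elements are comparable. Let $B$ be finite with $0\notin B+K$. For $b\in B$ pick $s_b$ with $b(s_b)=\delta(b)$, and take $c\in C$ vanishing at all these points. Then $\delta(b+c'-c)\ge\delta(b)$ for all $b\in B$ and $c'\in C$. Hence $\theta_K(C)=1$.
\end{examp}

\begin{examp}
Let $X=\mathbb R\times\ell^2$ and $K=\{(t,y)\mid t\ge\|y\|\}$. With $(e_n)$ the unit vectors of $\ell^2$, put $c_0=0$, $c_n=n(1,2e_n)$ for $n\ge1$, and $C=\{c_n\mid n\ge0\}$.

The set $C$ is weakly $K$-compact. Indeed, let $U$ be weakly open with $0\in U+K$. The set $U+K$ is weakly open, so it contains a closed subspace $H$ of finite codimension, and hence the cone $H+K$. Since $e_n\to0$ weakly, $d((0,2e_n),H)\to0$. As $(1,0)\in\operatorname{int}K$, we get $(1,2e_n)\in H+K$ for large $n$. So $U+K$ contains all but finitely many $c_n$.

If $n>r\ge0$ and $m\ne n$, the second component of $c_n-c_m$ has norm at least $2n>n-m+r$. Thus
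\[
c_n-c_m\notin K-(r,0).
\]
Taking $r=0$ shows that $C$ has no least element. Now let $B$ be any $K$-bounded set, and let $a+C\subset B+C+K$. Choose $r>0$ with $B-a\subset K-(r,0)$, and take $n>r$. There is $m$ with $c_n-c_m\in B-a+K$. This forces $m=n$, so $a\in B+K$. Therefore $C$ is cancellable from every $K$-bounded set.
\end{examp}

We turn to the cones that are not almost solid. The following lemma is essentially known from the theory of compactly epi-Lipschitzian convex sets (see \cite{BLM}). We include the short proof for cones.

\begin{lm}\label{lm_null}
If $X$ is reflexive and $K$ is not almost solid, then $K^+\cap S_{X^*}$ contains a weakly null sequence.
\end{lm}

\pf Suppose there is no such sequence. In a reflexive space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set (Eberlein--\v Smulian). So $0$ is not in the weak closure of $K^+\cap S_{X^*}$, and there are $u_1,\dots,u_m\in X$ with $\max_i|f(u_i)|\ge\|f\|$ for all $f\in K^+$. Let $Q=\operatorname{conv}\{\pm u_1,\dots,\pm u_m\}$. If $x$ is outside the closed convex set $K+Q$, separation gives $f\in K^+\setminus\{0\}$ with $f(x)<-\max_i|f(u_i)|\le-\|f\|$. Hence $D_X\subset K+Q$.

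Among all bounded sets $Q$ with $\operatorname{int}(K+Q)\neq\emptyset$, choose now one whose linear span $L$ has the least dimension. This dimension is finite. Put $Y=K-K$, and suppose that $0\ne v=k_1-k_2\in L$ with $k_1,k_2\in K$. Write $L=L'\oplus\mathbb Rv$. Then $Q\subset Q'+[-r,r]v$ for some bounded $Q'\subset L'$ and $r>0$. Since $[-r,r]v\subset K-r(k_1+k_2)$, the set $K+Q'$ has interior points, contrary to minimality. So $Y\cap L=\{0\}$.

The subspace $Y+L$ has interior points, hence $X=Y\oplus L$. The projection $q$ onto $L$ along $Y$ is bounded on $K+Q$, so it is continuous and $Y$ is closed. The projection $I-q$ is an open map onto $Y$ and sends $K+Q$ onto $K$. Thus $K$ is almost solid, a contradiction.\epf

\begin{thm}\label{th_dich}
Suppose that $X$ is reflexive. The following assertions are equivalent:

(i) $K$ is not almost solid;

(ii) there is a weakly compact set $C$ without a least element such that $\theta_K(C)\ge1/2$;

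(iii) there is a $K$-bounded, weakly $K$-compact set without a least element which is cancellable from every $K$-compact set.
\end{thm}

\pf Lemma \ref{lm_theta} gives (ii)$\Rightarrow$(iii), and Theorem \ref{th_rigid} gives (iii)$\Rightarrow$(i).

Assume (i), and take a weakly null sequence $(f_n)\subset K^+\cap S_{X^*}$. Choose $x_n\in S_X$ with $f_n(x_n)=1$. We may assume that $(x_n)$ converges weakly to some $\overline x$. By selecting a subsequence inductively, we arrange that
\[
|f_n(\overline x)|\le2^{-n-1}\ \text{ for all }n,\qquad
|f_n(x_m)|\le2^{-n-1},\ \ |f_m(x_n-\overline x)|\le2^{-m-1}\ \text{ for }m<n.
\]
The set
\[
C=\{0,-\overline x\}\cup\{-x_n\mid n\ge1\}\subset D_X
\]
is weakly compact, and $|f_n(c')|\le2^{-n}$ for all $c'\in C\setminus\{-x_n\}$. A least element $c$ would satisfy $f_n(c)\le f_n(-x_n)=-1$ for all $n$, which is impossible since $f_n(c)\to0$.

Let $B$ be finite with $t=\min_{b\in B}\delta(b)>0$. By (\ref{eq_exc}), it suffices to find $c\in C$ such that $\delta(b+c'-c)\ge t/2$ for all $b\in B$ and $c'\in C$. If $t\ge2$, take $c=0$; then $\delta(b+c')\ge t-1\ge t/2$. If $t<2$, take $c=-x_n$ with $n$ large. The case $c'=c$ is clear, and for $c'\ne c$,
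\[
\delta(b+c'+x_n)\ge f_n(b+c'+x_n)\ge1-2^{-n}-\max_{b'\in B}|f_n(b')|>t/2.
\]
This proves (ii).\epf

\begin{rmk}
One can have a convex set, with the constant $1/3$. For $C$ as above, $\operatorname{cl}\operatorname{conv}C$ is weakly compact and, by the same argument, has no least element. Let $c=-x_n$, and write $c'\in\operatorname{conv}C$ as $(1-s)c+sc''$, with $s\in[0,1]$ and $c''\in\operatorname{conv}(C\setminus\{c\})$. Then $\delta(b+c'-c)$ is at least $t-2s$ and at least $f_n(b)+s-2^{-n}$. Hence
\[
3\delta(b+c'-c)\ge t+2f_n(b)-2^{1-n}.
\]
This extends to all $c'\in\operatorname{cl}\operatorname{conv}C$, and $n\to\infty$ gives $\theta_K(\operatorname{cl}\operatorname{conv}C)\ge1/3$.
\end{rmk}

\begin{rmk}
Reflexivity cannot be omitted from Theorem \ref{th_dich}. For $X=\ell^1$ and $K=\{0\}$, a weakly $K$-compact set $C$ is compact, by Schur's theorem. If it is not a singleton, the compact set $B=\{x\in C-C\mid\|x\|\ge\frac12\operatorname{diam}C\}$ satisfies $C\subset B+C$ and $0\notin B$.
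\end{rmk}

\section{Sharp constants and an application}

By Lemma \ref{lm_theta}, the identity $e(A+C,B+C+K)=e(A,B+K)$ holds for all $A$ and all $K$-compact $B$ exactly when $\theta_K(C)=1$. The first result of this section holds for every cone $K$ and every normed space.

\begin{thm}\label{th_iso}
Let $C$ be $K$-bounded and weakly $K$-compact. Then $\theta_K(C)=1$ if and only if $C$ has a least element.
\end{thm}

\pf By Proposition \ref{pr_least}, it is enough to show that any set $C$ with $\theta_K(C)=1$ satisfies $(P_\delta)$. Let $F$ be finite and $\eps>0$. Points with $\delta(b)=0$ impose no condition, so we assume that $F\ne\emptyset$ and $\delta>0$ on $F$. Put $t=\max_{b\in F}\delta(b)$, $s_b=t/\delta(b)\ge1$ and $B=\{s_bb\mid b\in F\}$. Then $d(0,B+K)=t$, so there is $c\in C$ with $\delta(s_bb+c'-c)\ge t-\eps$ for all $b\in F$ and $c'\in C$. By sublinearity,
\[
\delta(b+c'-c)\ge t-\eps-(s_b-1)\delta(b)=\delta(b)-\eps,
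\]
as required.\epf

For sets without a least element, the resulting bound $\theta_K(C)<1$ cannot be made uniform, even for a fixed cone in a Hilbert space.

\begin{examp}
Let $X=L^2[0,1]$ and $K=L^2_+$, so that $\delta(x)=\|x^+\|_2$. For $a\in(0,1)$, the set $C_a=\{c\mid0\le c\le1,\ \int_0^1c=a\}$ is convex, weakly compact and has no least element. Let $B$ be finite. By Lyapunov's theorem (the range of a finite nonatomic measure with values in $\mathbb R^n$ is convex), there is a set $E$ of measure $a$ such that $\int_E(b^+)^2=a\,\delta(b)^2$ for all $b\in B$. Let $c$ be the indicator function of $E$. Outside $E$ we have $b+c'-c\ge b$ for all $c'\in C_a$, whence $\delta(b+c'-c)^2\ge(1-a)\delta(b)^2$. Therefore $\theta_K(C_a)\ge\sqrt{1-a}$.
\end{examp}

In sequence spaces there is a uniform bound, and we can compute it.

\begin{thm}\label{th_lp}
Let $X=\ell^p$, $1<p<\infty$, and let $K=\{0\}$ or $K=\ell^p_+$. Every $K$-bounded, weakly $K$-compact set $C$ without a least element satisfies
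\[
\theta_K(C)\le2^{1/p-1},
\]
and equality holds for $C=\{0\}\cup\{-e_n\mid n\ge1\}$. Consequently, no constant larger than $1/2$ can be used in Theorem \ref{th_dich} for all reflexive spaces.
\end{thm}

\pf Let $P_N$ be the projection on the first $N$ coordinates, and $Q_N=I-P_N$. Since $\delta(x)$ is $\|x\|$ or $\|x^+\|$, respectively,
\begin{equation}\label{eq_split}
\delta(x)^p=\delta(P_Nx)^p+\delta(Q_Nx)^p.
\end{equation}
The numbers $\chi_N=\sup_{c\in C}\delta(-Q_Nc)$ are finite, by $K$-boundedness, and they decrease to a limit $\chi$. Put
\[
R(u)=\sup_{c'\in C}\delta(u-c')<\infty\quad(u\in X),\qquad\rho=\inf_{u\in C}R(u).
\]
For all $N$ we have $R(u)\ge\chi_N-\|Q_Nu\|$, so $\rho\ge\chi$. The function $R$ is weakly lower semicontinuous and satisfies $R(u+k)\ge R(u)$ for $k\in K$. It is positive on $C$, since $C$ has no least element. Weak $K$-compactness, applied to the sets $\{R>1/n\}$, gives $\rho>0$.

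Fix $\eta\in(0,\rho)$. For $u\in C$, choose $c_u\in C$ such that $w=u-c_u$ satisfies $\delta(w)>\rho-\eta$. Put $s=\max\{1,2\rho/\delta(w)\}$ and $b_u=sw$. Then
\[
\delta(b_u)\ge2\rho,\qquad\delta(b_u+c_u-u)=(s-1)\delta(w)<\rho+\eta.
\]
Choose $N$, depending on $u$, with $\chi_N+\|Q_N(b_u+c_u)\|<\rho+\eta$. The set
\[
W_u=\{x\in X\mid\delta(P_N(b_u+c_u-x))<\rho+\eta\}
\]
is weakly open, contains $u$, and satisfies $W_u+K=W_u$. By (\ref{eq_split}),
\[
\delta(b_u+c_u-c)\le2^{1/p}(\rho+\eta),\quad\forall c\in C\cap W_u.
\]
Finitely many sets $W_u$ cover $C$. The corresponding points $b_u$ form a finite set $B$ with $d(0,B+K)\ge2\rho$ and $e(C,B+C+K)\le2^{1/p}(\rho+\eta)$. Letting $\eta\to0$ proves the bound.

Now let $C=\{0\}\cup\{-e_n\mid n\ge1\}$, which is weakly compact and has no least element. Let $B$ be finite with $t=d(0,B+K)>0$. Both quantities in (\ref{eq_exc}) depend continuously on the points of $B$, so we may assume that these points have finite supports. Take $c=-e_n$, with $n$ outside all these supports. For $c'=c$ we have $\delta(b+c'-c)\ge t$. For $c'\ne c$,
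\[
\delta(b+c'-c)^p=\delta(b+c')^p+1\ge2^{1-p}\bigl(\delta(b+c')+1\bigr)^p\ge2^{1-p}t^p.
\]
Hence $\theta_K(C)\ge2^{1/p-1}$. The last assertion follows by letting $p\to\infty$.\epf

Next we return to R\aa dstr\"om's setting, where $K=\{0\}$ and $C$ is only bounded. A norm is \emph{octahedral} if, for every finite dimensional subspace $E$ and every $\eps>0$, there is $y\in S_X$ with $\|x-y\|\ge(1-\eps)(\|x\|+1)$ for all $x\in E$. Godefroy \cite{God} proved that a Banach space has an equivalent octahedral norm if and only if it contains an isomorphic copy of $\ell^1$.

\begin{thm}\label{th_l1}
For a Banach space $X$, the following assertions are equivalent:

(i) for some equivalent norm, there is a bounded set $C$ with at least two points such that $h(A+C,B+C)=h(A,B)$ for all compact sets $A,B$;

(ii) $X$ contains an isomorphic copy of $\ell^1$.
\end{thm}

\pf Take $K=\{0\}$. The identity in (i) is equivalent to $\theta_K(C)=1$. One direction is Lemma \ref{lm_theta}, and for the other one takes $A=B\cup\{0\}$.

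Assume (ii). Choose an equivalent octahedral norm and let $C=D_X$. Given a finite $B$ and $\eps>0$, take $y$ as above for $E=\operatorname{span}B$. Then
\[
\|b+c'-y\|\ge(1-\eps)(\|b\|+1)-1,\quad\forall b\in B,\ \forall c'\in C.
\]
Letting $\eps\to0$ gives $\theta_K(C)=1$.

Assume (i). By the proof of Theorem \ref{th_iso}, $C$ satisfies $(P_\psi)$ with $\psi=\|\cdot\|$, for which $S=D_{X^*}$. Take $c_1,c_2\in C$ and $r>0$ with $\|c_2-c_1\|>3r$, and let $U_\emptyset=\{f\in S\mid f(c_2-c_1)>3r\}$. Suppose that nonempty open sets $U_s\subset U_\emptyset$, $s\in\{0,1\}^{n-1}$, have been defined. By Lemma \ref{lm_tests}, some $x_n\in C$ passes all the tests $(U_s,c_1,r)$ and $(-U_s,c_2,r)$. With $y_n=x_n-c_1$, it follows that the open sets
\[
U_{s0}=\{f\in U_s\mid f(y_n)<r\},\qquad U_{s1}=\{f\in U_s\mid f(y_n)>2r\}
\]
are nonempty, so the construction continues.

We finish with Rosenthal's argument for independent families \cite{Ros}. Given real numbers $a_1,\dots,a_n$, define $s\in\{0,1\}^n$ by $s_j=1$ if and only if $a_j\ge0$, and let $s'_j=1-s_j$. For $f\in U_s$ and $g\in U_{s'}$,
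\[
2\Bigl\|\sum_{j=1}^na_jy_j\Bigr\|\ge\sum_{j=1}^na_j(f-g)(y_j)\ge r\sum_{j=1}^n|a_j|.
\]
Thus the bounded sequence $(y_n)$ is equivalent to the unit vector basis of $\ell^1$.\epf

\begin{rmk}\label{rk_ball}
For $C=D_X$, the property used above is a form of the known descriptions of octahedrality by coverings of the unit ball (see \cite{HL}). For $K=\{0\}$ and general $C$, property $(P_\delta)$ yields a net that converges to every point of $C$ in the ball topology of Godefroy and Kalton \cite{GK}. The necessity of $\ell^1$, and the case $K=\{0\}$ of Theorem \ref{th_iso}, are therefore close to their results on the separation properties of that topology. Proposition \ref{pr_least} deals with asymmetric functionals and with sets that need not be bounded or relatively weakly compact.
\end{rmk}

Finally, let $Z$ be a normed space and let $F:Z\rightrightarrows X$ have nonempty values. Following \cite{DStr}, the Fr\'echet subdifferential $\widehat\partial F(\overline z)$ consists of the bounded linear operators $T:Z\to X$ such that
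\[
e\bigl(F(z)+K,\ F(\overline z)+T(z-\overline z)+K\bigr)=o(\|z-\overline z\|)\quad\text{as }z\to\overline z.
\]
The rule $\widehat\partial(F+C)(\overline z)=\widehat\partial F(\overline z)$ is proved in \cite[Proposition 3.10]{DF} when $C$ is weakly $K$-compact and $\operatorname{cl}F(\overline z)+K$ is convex. For nonconvex values we have the following.

\begin{pr}
(i) If $\theta_K(C)>0$ and $F(\overline z)$ is $K$-compact, then $\widehat\partial(F+C)(\overline z)=\widehat\partial F(\overline z)$.

(ii) Suppose that $K$ is solid and that $C$ is $K$-bounded, weakly $K$-compact and has no least element. Then there is $F:\mathbb R\rightrightarrows X$, Lipschitz with respect to $h$ and with finite sets as values, such that $0\in\widehat\partial(F+C)(0)\setminus\widehat\partial F(0)$.
\end{pr}

\pf (i) Apply Lemma \ref{lm_theta} with $A=F(z)+K$ and $B=F(\overline z)+T(z-\overline z)$.

(ii) Let $B$ be the finite set from Theorem \ref{th_rigid}, let $t=\min_{b\in B}\varphi(b)>0$, and define
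\[
F(z)=B\cup\{(t-|z|)k_0\}.
\]
For $|z|\le t$ we have $(t-|z|)k_0+C\subset C+K\subset B+C+K$. So $F(z)+C+K$ is constant near $0$, and $0\in\widehat\partial(F+C)(0)$.

On the other hand, $tk_0\in B+K$, so $F(0)+K=B+K$. Take $\ell>0$ with $\varphi\le\ell\|\cdot\|$. Since $\varphi(x)\le\varphi(x+k)$ for $k\in K$, we have $\varphi\le\ell\delta$. Hence
\[
d\bigl((t-|z|)k_0,\ B+K\bigr)\ge\ell^{-1}\min_{b\in B}\varphi\bigl(b-(t-|z|)k_0\bigr)=\ell^{-1}|z|,
\]
which shows that $0\notin\widehat\partial F(0)$.\epf

\end{document}
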